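# A Priori Factors for Verifying the Output Range of Single Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether an efficient verifier can bound the output range of a neural network to within a factor that is known in advance. We consider networks with $d$ inputs and one hidden layer of $m$ neurons.

For ReLU activations, we prove that a Lagrangian dual over *pairs* of neurons overestimates the range by a factor $O(m^2\min(d,m)\log m)$, for all weights and every compact convex input set. On a polytope this dual is a linear program of polynomial size. Its factor can be $\Omega(m^2)$ already for $d=2$, while the usual single neuron dual has no finite factor.

For arbitrary Lipschitz activations and Euclidean perturbations, we prove that Gaussian sampling certifies the worst case change of the unsmoothed network within a factor $m$, up to logarithms. This second guarantee is randomized, has an additive tolerance, and is measured against a ball about $\sqrt d$ times larger. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a factor $m^{1-\eta}$ is impossible in either setting, and no finite factor is possible with two hidden layers.

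## 1 INTRODUCTION

Deciding whether a neural network satisfies a specification on a set of inputs is NP-hard (Katz et al., 2017). Scalable verifiers therefore compute an upper bound on the worst case violation. When the bound is large, the user cannot tell whether the network or the verifier is at fault.

**Guarantees known in advance.** Dvijotham et al. (2018), who developed verification by Lagrangian duality, asked whether the verification objective can be approximated within an a priori factor. They gave two results for one smooth hidden layer and a Euclidean ball of radius $\epsilon$: an exact algorithm for small $\epsilon$, and an additive error $\kappa\epsilon^3$, where $\kappa$ depends on the weights. The obstacle to a multiplicative guarantee is cancellation. A network can be nearly constant although each of its neurons varies a great deal, as happens for the difference between a model and its compressed version.

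**Towards multiplicative guarantees.** The objective itself admits no factor, since its sign is NP-hard to determine. We therefore measure tightness against the *range* of the output. Up to a factor of two, this is the largest change in the output that an adversary can cause. For one hidden layer of width $m$ we prove the following.

1. For ReLU networks on any compact convex set, dualizing over pairs of neurons gives the factor $O(m^2\min(d,m)\log m)$. There is no assumption on the weights or the radius, and no additive error (Theorem 1).
2. For this dual, the dependence on $m$ is tight up to the logarithm in every fixed dimension $d\ge2$. Single neurons give no finite factor (Theorem 2).
3. For any Lipschitz activations, stability under Gaussian noise with sufficiently high probability implies stability under *all* Euclidean perturbations, with a loss of $m$ up to logarithms (Theorem 3). The resulting verifier is randomized. Its bound is tight relative to a larger ball, up to an additive tolerance.
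4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient verifier achieves $m^{1-\eta}$, even relative to an exponentially larger ball (Theorem 4). So the exponent in item 3 is optimal.

These are worst case results, and we make no claim that the algorithms are practical.

## 2 Related Work

**Relaxations.** Salman et al. (2019) studied the limits of single neuron relaxations. Singh et al. (2019) relax several neurons jointly, Bunel et al. (2020) use Lagrangian decomposition, and Paulsen et al. (2020) pair the neurons of two similar networks. Our dual combines these ideas, and our contribution is its analysis. Earlier error bounds, such as those of Anderson et al. (2021) and Entesari and Fazlyab (2026), are additive and depend on the weights. Awasthi et al. (2019) obtain multiplicative guarantees for quadratic classifiers. We know of no earlier factor for the range that holds for all single hidden layer ReLU networks.

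**Hardness.** Weng et al. (2018) proved logarithmic inapproximability of the $\ell_1$ robustness radius. Theorem 4 adapts the reduction of Feige and Reichman (2006) for satisfying linear equations, keeping the weights polynomially bounded.

**Noise.** Randomized smoothing (Cohen et al., 2019) certifies a smoothed classifier. Theorem 3 uses the same Gaussian change of measure, but certifies the original network.

**Techniques.** The proof of Theorem 1 restricts the network to random lines, an idea taken from comparisons of Wasserstein and sliced Wasserstein distances (Carrière et al., 2017). The proof of Theorem 3 uses the fact that the spectrum of a shallow network lies on $m$ lines, as in Eldan and Shamir (2016). It also draws on pointwise bounds for exponential sums (Borwein and Erdélyi, 2000) and on frequency clustering (Chen et al., 2016).

## 3 VERIFICATION AS APPROXIMATION

### 3.1 NOTATION

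We absorb the linear specification into the output weights and write

$$f(x)=\sum_{i=1}^m c_i\,h_i(a_i(x)),\qquad a_i(x)=W_ix+b_i,\qquad x\in\mathbb R^d .$$

The ReLU is $[u]_+=\max(u,0)$. A ReLU network may also contain an affine term. Norms of vectors are Euclidean unless marked, and logarithms are natural. The letter $C$ denotes a sufficiently large absolute constant that may change from line to line.

### 3.2 VERIFICATION PROBLEM

For an input set $\mathcal S$, and for the ball of radius $\epsilon$ around a nominal input $x^{nom}$, define

$$\operatorname{osc}(f)=\max_{\mathcal S}f-\min_{\mathcal S}f,\qquad \Delta(\epsilon)=\max_{\|x-x^{nom}\|\le\epsilon}|f(x)-f(x^{nom})| .$$

A verifier has *factor* $F$ if it returns an interval that contains $f(\mathcal S)$ and has length at most $F\operatorname{osc}(f)$. When $\mathcal S$ is the ball, it bounds $\Delta(\epsilon)$ within a factor $2F$.

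### 3.3 A DUAL OVER PAIRS OF NEURONS

Let $f$ be a ReLU network with $m\ge2$. To each pair $i<j$ assign a function

$$g_{ij}(x)=\lambda_{ij}^Tx+\nu_{ij}+\mu_{ij}[a_i(x)]_++\mu_{ji}[a_j(x)]_+ .$$

Call the multipliers *feasible* if $\sum_{j\ne i}\mu_{ij}=c_i$ for every $i$ and the affine parts add up to that of $f$. The pairwise dual is

$$U(f)=\inf_{\text{feasible }\lambda,\nu,\mu}\ \sum_{i<j}\ \max_{x\in\mathcal S}g_{ij}(x). \tag{1}$$

This problem is convex. Every feasible choice gives an upper bound on $\max_{\mathcal S}f$, so the optimization can be stopped at any time.

The signs of $a_i$ and $a_j$ cut $\mathcal S$ into at most four convex pieces, and $g_{ij}$ is affine on each. Suppose $\mathcal S$ is a polytope given by inequalities, such as an $\ell_\infty$ ball. Then LP duality on each nonempty piece turns (1) into a linear program of polynomial size.

**Theorem 1.** *Let $f$ be a single hidden layer ReLU network with $m\ge2$ neurons, and let $\mathcal S\subset\mathbb R^d$ be nonempty, compact and convex. Then $f(\mathcal S)\subseteq[-U(-f),U(f)]$ and*

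$$U(f)+U(-f)\le C\,m^2\min(d,m)\log m\cdot\operatorname{osc}(f).$$

*Proof.* See Section 5.1.

The theorem covers all continuous piecewise linear activations if $m$ counts the total number of breakpoints. Applied to the difference of two networks, it shows that whenever they nearly agree on $\mathcal S$, comparisons of two neurons at a time certify this with polynomial loss.

**Theorem 2.** *(a) The single neuron dual of Dvijotham et al. (2018) has no finite factor, even for $d=1$, two ReLUs, and exact bounds on the hidden neurons.*

*(b) For arbitrarily large $m$ there are nonconstant ReLU networks on $[-1,1]^2$ with $U(f)+U(-f)\ge 10^{-3}m^2\operatorname{osc}(f)$.*

*Proof.* See Section 5.2.

### 3.4 GENERAL ACTIVATION FUNCTIONS

Now let each $h_i$ be any $1$-Lipschitz function, for example tanh, the sigmoid or the ReLU. Put $\Lambda=\sum_i|c_i|\,\|W_i\|$, and let $g$ be a standard Gaussian vector in $\mathbb R^d$.

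**Theorem 3.** *Let $f$ have one hidden layer with $1$-Lipschitz activations. Let $\epsilon,\sigma,\tau>0$ and $H\ge C(m+\sigma\Lambda/\tau)$. If*

$$\Pr\big[\,|f(x^{nom}+\sigma g)-f(x^{nom})|>\tau\,\big]\le H^{-72}e^{-\epsilon^2/\sigma^2},$$

*then $\Delta(\epsilon)\le C\,m\log^3\!H\cdot\tau$.*

*Proof.* See Section 5.3.

The dimension appears in neither the hypothesis nor the conclusion. For a general Lipschitz function, the probability would have to be exponentially small in $d$. We have not optimized the exponent $72$.

**Corollary.** *For such a network, fix a tolerance $\delta>0$ and a failure probability $\beta\in(0,1)$. Put $H=C(m+\epsilon\Lambda/\delta)$ and $N=\lceil eH^{72}\log(1/\beta)\rceil$. From $f(x^{nom})$ and $N$ random evaluations of $f$, one can compute a number $V$ such that each of the inequalities*

$$\Delta(\epsilon)\le V\le C\,m\log^3\!H\cdot\max\{\delta,\Delta(\epsilon')\},\qquad \epsilon'=\epsilon\big(\sqrt d+\sqrt{2\log(N/\beta)}\big),$$

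*holds with probability at least $1-\beta$.*

*Proof.* Let $F=Cm\log^3H$ and $Z=|f(x^{nom}+\epsilon g)-f(x^{nom})|$. Draw $N$ independent copies of $Z$ and return $V=F\max\{\delta,Z_1,\dots,Z_N\}$.

The first inequality is trivial if $\Delta(\epsilon)\le F\delta$. Otherwise, apply Theorem 3 with $\sigma=\epsilon$ and let $\tau$ increase to $\Delta(\epsilon)/F$. This gives $\Pr[Z\ge\Delta(\epsilon)/F]\ge H^{-72}/e$, so all $N$ samples miss this event with probability at most $\beta$.

The second inequality holds when all samples lie within distance $\epsilon'$ of $x^{nom}$. By Gaussian concentration, this fails with probability at most $\beta$. ∎

### 3.5 LIMITS ON ALL EFFICIENT VERIFIERS

**Theorem 4.** *Fix $\eta\in(0,1/2)$ and one of the activations ReLU, tanh and sigmoid. Consider nonnegative single hidden layer networks with $d\le m^\eta$ and parameters bounded by a polynomial in $m$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm distinguishes the following cases:*

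*(a) $f(x)-f(0)\ge m^{1-\eta}$ for some $x$ with $\|x\|\le1$.*

*(b) $f(x)\le m^\eta$ for all $x$ with $\|x\|_\infty\le2^d$.*

*Proof.* See Section 5.4.

Since $\eta$ is arbitrary, this excludes a factor $m^{1-\eta}\operatorname{poly}(d)$ on Euclidean balls and on $\ell_\infty$ balls. Taking $\delta=1$ shows that no polynomial time verifier improves the exponent of $m$ in the corollary.

Two of our restrictions are also necessary.

- **One hidden layer.** The two hidden layer network $[f-\lceil m^\eta\rceil]_+$ is nonconstant on the unit ball in case (a), and zero on the whole cube in case (b). Under the same assumption, no finite factor is possible.
- **Convexity in Theorem 1.** On $\{0,1\}^d$, three ReLUs compute the indicator of an integer equation $w^Tx=t$. Any finite factor on this set would solve subset sum.

## 4 CONCLUSIONS

The range of a single hidden layer ReLU network on a polytope can be certified efficiently within a factor polynomial in the width. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial loss is unavoidable. For Lipschitz activations, with randomization, an additive tolerance and an enlarged comparison ball, the optimal exponent of the width is exactly one under the same assumption.

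Two questions remain open when the input set is not enlarged. For ReLU networks, we have not closed the gap between the lower bound $m^{1-\eta}$ and Theorem 1. For smooth activations, we do not know whether any polynomial factor is achievable.

## 5 APPENDIX: PROOFS OF THEORETICAL RESULTS

### 5.1 Proof of Theorem 1

The inclusion follows from $f=\sum g_{ij}$. Put $n=\min(d,m)$.

It suffices to write $f$ as an affine function plus terms that each involve at most two neurons and have total oscillation at most $Cnm^2\log m\cdot\operatorname{osc}(f)$. The affine remainder then has oscillation at most this total plus $\operatorname{osc}(f)$. Grouping the terms into functions $g_{ij}$, and using $-g_{ij}$ for $-f$, gives $U(f)+U(-f)\le\sum\operatorname{osc}(g_{ij})$.

**Step 1: A metric on neurons.** A neuron whose input does not take both signs on $\mathcal S$ is affine there, and can be removed using a term of zero oscillation. Rescale the others so that

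$$\operatorname{depth}(a_i):=\min\{\max_{\mathcal S}a_i,\ \max_{\mathcal S}(-a_i)\}=1 .$$

Since $[a]_+=[-a]_++a$, we may change the sign of any $a_i$.

Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|)$. For affine functions $a,b$, put $D(a,b)=\max_{\mathcal S}|\psi(a)-\psi(b)|$. From $\psi'(u)=1/(1+|u|)$ we obtain, pointwise on $\mathcal S$,

$$D(a,b)\le\theta\le1\ \Longrightarrow\ |a-b|\le2\theta(1+|a|), \tag{2}$$

$$|a-b|\le\theta(1+|a|),\ \ \theta\le\tfrac12\ \Longrightarrow\ D(a,b)\le2\theta. \tag{3}$$

Define $D_{ij}=\min\{D(a_i,a_j),D(a_i,-a_j)\}$. This satisfies the triangle inequality because $\psi$ is odd. Neurons at distance zero can be merged using a term of zero oscillation, so we may assume it is a metric. If no neuron remains, we are done.

**Step 2: Clusters.** Abraham et al. (2015) proved that every connected weighted graph has a spanning tree in which the ratio of tree distance to graph distance, averaged over all pairs of vertices, is at most an absolute constant. Apply this to the complete graph with lengths $D_{ij}$. The tree distances $T_{ij}$ satisfy

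$$\sum_{i\ne j}T_{ij}/D_{ij}\le Cm^2. \tag{4}$$

Root the tree. Divide the distances from the root into consecutive intervals of length $1/100$, with a uniformly random offset. Delete each edge whose endpoints fall in different intervals, and call the remaining components *clusters*. A pair $i,j$ is separated with probability at most $100\,T_{ij}$. By (4), some offset gives

$$\sum_{i,j\text{ in different clusters}}1/D_{ij}\le Cm^2. \tag{5}$$

Each cluster has a top vertex, at tree distance at most $1/100$ from all its members.

**Step 3: Decomposing a cluster.** Fix a cluster $A$ with top vertex $r$. Choose signs so that $\max_{\mathcal S}a_r=1$ and $D(a_i,a_j)=D_{ij}$ on every edge of $A$. Put $\omega=1+|a_r|$.

Take $p,q\in\mathcal S$ with $a_r(p)=1$ and $a_r(q)=-1$. For every neuron $j$, inside or outside $A$, set

$$\alpha_j=\tfrac12\big(a_j(p)-a_j(q)\big),\qquad \hat a_j=a_j/\alpha_j\quad\text{if }\alpha_j\ne0 .$$

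For $i\in A$, (2) gives $|a_i-a_r|\le\omega/50$. Hence

$$|\alpha_i-1|\le1/25,\qquad|\hat a_i-a_r|\le\omega/10. \tag{6}$$

On an edge $ij$ of $A$, (2) gives $|a_i-a_j|\le3D_{ij}\omega$. So $|\alpha_i-\alpha_j|\le6D_{ij}$ and $|\hat a_i-\hat a_j|\le CD_{ij}\omega$. Wherever $\hat a_i$ or $\hat a_j$ is positive, (6) forces $-1/9\le a_r\le1$, and so $\omega\le2$. Therefore

$$\big|[\hat a_i]_+-[\hat a_j]_+\big|\le CD_{ij}\quad\text{on }\mathcal S. \tag{7}$$

Let $\pi(i)$ be the parent of $i$. Let $A_i$ consist of $i$ and its descendants in $A$, and put $s_i=\sum_{k\in A_i}c_k\alpha_k$. Telescoping along the tree gives

$$\sum_{i\in A}c_i[a_i]_+=s_r[a_r]_++\sum_{i\in A\setminus\{r\}}s_i\big([\hat a_i]_+-[\hat a_{\pi(i)}]_+\big). \tag{8}$$

Put $e_r=1$, and $e_i=D_{i\pi(i)}$ for $i\ne r$. By (7), the terms of (8) have total oscillation at most $C\sum_{i\in A}e_i|s_i|$. We will bound $s_i$ by reading it off the changes of slope of $f$ along a line.

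**Step 4: Distant neurons have distant breakpoints.** Let $o=(p+q)/2$, $v=(p-q)/2$ and $Y=\{y\in\mathcal S:a_r(y)=0\}$. For $y\in Y$ and $|t|\le1$, the point $x(y,t)=(y+o+tv)/2$ lies in $\mathcal S$.

A neuron with $\alpha_j=0$ is constant in $t$, and we ignore such neurons in Steps 4 and 5. Every other neuron changes the slope of $t\mapsto f(x(y,t))$ by $c_j|\alpha_j|/2$ at the breakpoint

$$t_j(y)=-\hat a_j(o)-\hat a_j(y).$$

By (6), $|t_i(y)|\le1/5$ for $i\in A$. We claim that for $i\in A$ and $j\ne i$,

$$\theta_{ij}:=\max_{y\in Y}|t_i(y)-t_j(y)|\ \ge\ \min\{1,D_{ij}\}/54. \tag{9}$$

We may assume $\theta=\theta_{ij}\le1/48$. Let $b=\hat a_i-\hat a_j$, so that $b(p)=b(q)=b(o)$. Taking $y=o$ gives $|b(o)|\le\theta/2$, and then $|b|\le3\theta/2$ on $Y$.

If $x\in\mathcal S$ and $u=a_r(x)\ge0$, then $y=(x+uq)/(1+u)$ lies in $Y$, and $b(x)=(1+u)b(y)-ub(q)$. For $u<0$, argue in the same way with $p$ and $|u|$. Thus $|b|\le2\theta\omega$ on $\mathcal S$.

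With $\lambda=\alpha_i/\alpha_j$, it follows that $|a_i-\lambda a_j|\le3\theta(1+|a_i|)$. By (3), $D(a_i,\lambda a_j)\le6\theta$. The map $a\mapsto\psi(\operatorname{depth}a)$ is $1$-Lipschitz for $D$, so $|\psi(|\lambda|)-\psi(1)|\le6\theta$. By (2) applied to constants, $\big||\lambda|-1\big|\le24\theta$. By (3), $D(\operatorname{sign}(\lambda)a_j,\lambda a_j)\le48\theta$. Hence $D_{ij}\le54\theta$, which proves (9).

**Step 5: Bounding the weight of a set of neurons.** We show that every nonempty $B\subseteq A$ satisfies

$$\Big|\sum_{i\in B}c_i\alpha_i\Big|\le Cn\log m\cdot\operatorname{osc}(f)\sum_{i\in B}\Big(m+\sum_{j\notin B}\frac1{D_{ij}}\Big), \tag{10}$$

where $j$ ranges over the whole network.

The vectors $(t_j(y))_j$ for $y\in Y$ form a compact convex set of dimension at most $n$. Choose one uniformly, with respect to volume in the affine hull.

An affine function whose range on this set has length $w>0$ has density at most $n/w$. To see this, inscribe the two cones that join a level set to a maximizer and a minimizer. Moreover, if $|t_i-t_j|$ is ever at most $\theta_{ij}/2$, then the range of $t_i-t_j$ has length at least $\theta_{ij}/2$. So $Z_{ij}=\theta_{ij}/|t_i-t_j|$ satisfies

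$$\Pr[Z_{ij}\ge z]\le4n/z\qquad(z>0).$$

With probability at least $3/4$, all the $Z_{ij}$ are below $z_0=16nm^2$. Also $\mathbb E\min(Z_{ij},z_0)\le Cn\log m$. By Markov's inequality and (9), some $y\in Y$ satisfies

$$\sum_{i\in B,\,j\notin B}\frac1{|t_i-t_j|}\le Cn\log m\sum_{i\in B,\,j\notin B}\Big(1+\frac1{D_{ij}}\Big). \tag{11}$$

Fix this $y$ and let $\varphi(t)=f(x(y,t))$. Define

$$\rho_i=\min\Big\{\tfrac12,\ \min_{j\notin B}|t_i-t_j|\Big\},\qquad \zeta(t)=\max_{i\in B}\big[1-|t-t_i|/\rho_i\big]_+ .$$

The function $\zeta$ is supported inside $(-1,1)$. It equals $1$ at the breakpoints of $B$ and $0$ at all other breakpoints. Its slope decreases only at the points $t_i$ with $i\in B$, by at most $2/\rho_i$ at each. So the measure $d\zeta'$ has total mass zero and total variation at most $4\sum_{i\in B}1/\rho_i$. Integrating by parts twice,

$$\frac12\Big|\sum_{i\in B}c_i\alpha_i\Big|=\Big|\int\zeta\,d\varphi'\Big|=\Big|\int\varphi\,d\zeta'\Big|\le2\operatorname{osc}(f)\sum_{i\in B}\frac1{\rho_i}.$$

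Together with (11), this proves (10).

**Step 6: Summation.** Apply (10) to every set $A_i$ in every cluster. This gives

$$\sum_ie_i|s_i|\le Cn\log m\cdot\operatorname{osc}(f)\sum_k\ \sum_{i:\,k\in A_i}e_i\Big(m+\sum_{j\notin A_i}\frac1{D_{kj}}\Big).$$

For each $k$, we have $\sum_{i:\,k\in A_i}e_i\le2$. If $j$ and $k$ share a cluster, the indices $i$ with $k\in A_i$ and $j\notin A_i$ correspond to edges on the path from $k$ to $j$, so their $e_i$ sum to at most $T_{kj}$. The last sum is therefore at most

$$2m^2+\sum_{k\ne j}\frac{T_{kj}}{D_{kj}}+2\sum_{k,j\text{ in different clusters}}\frac1{D_{kj}},$$

which is at most $Cm^2$ by (4) and (5). ∎

### 5.2 Proof of Theorem 2

(a) Take $f(x)=[x+\theta]_+-[x]_+$ on $[-1,1]$ with $0<\theta<1$, so that $\operatorname{osc}(f)=\theta$. For ReLUs, the single neuron dual equals the LP that replaces each neuron by the convex hull of its graph (Dvijotham et al., 2018, Theorem 2). At $x=0$, this LP allows the first neuron to take the value $(1+\theta)/2$ and the second to take the value $0$. Its upper bound is thus at least $1/2$, while $\min f=0$. Now let $\theta\to0$.

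(b) Let $q$ be the piecewise linear interpolant of $u^2$ at the multiples of $1/N$ in $[-2,2]$. Then $0\le q(u)-u^2\le1/(4N^2)$. The network

$$f(x)=q(x_1+x_2)+q(x_1-x_2)-2q(x_1)-2q(x_2)$$

has $m\le16N$ neurons and $0<\operatorname{osc}(f)\le3/(2N^2)$. It vanishes on $\{-1,0,1\}^2$.

Let $P$ be the uniform distribution on these nine points. For $v\in\{(1,0),(1,1),(1,-1)\}$, obtain $P_v$ from $P$ by moving the mass at $\pm v$ to the origin. All four distributions have mean zero, and $x_1$ has the same law under the three $P_v$. Each of the forms $x_2$, $x_1-x_2$ and $x_1+x_2$ vanishes at one $v$, and has the same law under that $P_v$ as under $P$.

Assign $P$ to each pair of neurons that contains no neuron of $q(x_1)$. To a pair with exactly one such neuron, assign the $P_v$ that matches the other neuron. To a pair with two, assign any $P_v$.

Each neuron now has the same expectation in all of its pairs. So for all feasible multipliers,

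$$\sum_{i<j}\max g_{ij}\ \ge\ \sum_{i<j}\mathbb E\,g_{ij}=\mathbb E_Pf-2\big(\mathbb E_{P_v}q(x_1)-\mathbb E_Pq(x_1)\big)=\frac49 .$$

Since $U(-f)\ge0$, the factor is at least $8N^2/27\ge m^2/864$. ∎

### 5.3 Proof of Theorem 3

Let $\gamma$ be the standard Gaussian measure. The Cauchy–Schwarz inequality gives, for every measurable set $E$,

$$\gamma(E+z)\le e^{\|z\|^2/2}\,\gamma(E)^{1/2}. \tag{12}$$

In the next two lemmas, $M\ge m$ is larger than an absolute constant and $\ell=\lceil10\log M\rceil$. A *sum on $k$ lines* is a finite sum $G(y)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot y}$ with $\sum_\xi|c_\xi|\le M$ whose frequencies lie on $k$ lines through the origin.

**Lemma 1.** *Let $G$ be a sum on $k\le M$ lines, let $\Gamma$ be a centered Gaussian measure, and let $T\ge1$. If every frequency satisfies $\mathbb E_\Gamma(\xi\cdot y)^2\le T^2$, then*

$$|G(0)|\le C\sqrt{kT\ell}\,\big(\|G\|_{L^2(\Gamma)}+1\big).$$

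*Proof.* Let $\xi_i$ be a longest frequency on the $i$-th line. Take the centered Gaussian with half the covariance of $\Gamma$, and condition it on $|\xi_i\cdot y|\le T\ell$ for all $i$. This event has probability at least $1/2$. So independent samples $y,y'$ from the conditioned law satisfy

$$\mathbb E|G(y-y')|^2\le4\|G\|_{L^2(\Gamma)}^2 .$$

Replace each exponential by its Taylor polynomial of degree less than $K=\lceil2e^2T\ell\rceil$. Since $|\xi\cdot(y-y')|\le2T\ell$, each error at $y-y'$ is at most $(2eT\ell/K)^K\le1/M$. The resulting polynomial $P$ satisfies $P(0)=G(0)$ and $|P(y-y')-G(y-y')|\le1$.

Consider the integral operator with kernel $P(y-y')$ on $L^2$ of the conditioned law. Its range lies in the span of the functions $(\xi_i\cdot y)^j$ with $j<K$, so its rank is at most $kK$. Its trace is $P(0)$, and its Hilbert–Schmidt norm is at most $2\|G\|_{L^2(\Gamma)}+1$. The absolute value of the trace is at most the square root of the rank times this norm. ∎

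**Lemma 2.** *Let $F$ be a sum on $m$ lines whose frequencies have length at most $M$. If $\gamma(|F|>1)\le M^{-7}$, then $|F(0)|\le Cm\ell^3$.*

*Proof.* Let $w_1,\dots,w_m$ be unit vectors along the lines. By restricting to their span, we may assume $d\le m$.

**Step 1: A low-pass filter.** There are vectors $v_1,\dots,v_\ell$ such that

$$\|v_r\|\le\ell\sqrt m\ \text{ for all }r,\qquad \tfrac12\le\max_r|v_r\cdot w_i|\le\ell\ \text{ for all }i.$$

Indeed, independent standard Gaussian vectors fail with probability at most $m2^{-\ell}+4m\ell e^{-\ell^2/2}<1$.

With $\operatorname{sinc}u=(\sin u)/u$, define

$$\kappa(u)=\frac{\sin((\ell+2)u)}{\pi u}\,\operatorname{sinc}(\ell u)\,\operatorname{sinc}(u/\ell)^\ell,\qquad \chi(t)=\int\kappa(u)e^{\mathrm itu}\,du .$$

Then $\chi$ is the convolution of the indicator of $[-\ell-2,\ell+2]$, the uniform density on $[-\ell,\ell]$, and $\ell$ uniform densities on $[-1/\ell,1/\ell]$. So $0\le\chi\le1$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-3\ell,3\ell]$.

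Applying Cauchy–Schwarz to the first two factors of $\kappa$ gives

$$\int|\kappa|\le\sqrt{1+2/\ell}\le1+1/\ell,\qquad \int_{|u|>e\ell}|\kappa|\le(1+1/\ell)e^{-\ell}.$$

For $\Omega\ge\Omega_0:=3\ell^3m$, put

$$F_\Omega(y)=\int F\Big(y+\frac1\Omega\sum_ru_rv_r\Big)\prod_r\kappa(u_r)\,du .$$

This multiplies $c_\xi$ by $\prod_r\chi(v_r\cdot\xi/\Omega)\in[0,1]$. The multiplier is $1$ when $\|\xi\|\le\Omega/\ell$, and $0$ when $\|\xi\|>6\ell\Omega$.

The signed measure $\prod_r\kappa(u_r)\,du$ has total variation at most $e$. When all $|u_r|\le e\ell$, the shift has length at most $1$. The remaining part of the measure has total variation at most $e\ell e^{-\ell}\le1/M$.

**Step 2: Norms on slabs.** For a unit vector $w$ and $1/M\le s\le1$, let $\gamma_{w,s}$ be the centered Gaussian with variance $s^2$ along $w$ and identity covariance on $w^\perp$. Then $\gamma_{w,s}\le M\gamma$. For $\|z\|\le1$, (12) and the bound $|F|\le M$ give

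$$\int|F(y+z)|^2\,d\gamma_{w,s}\le1+M^3e^{1/2}M^{-7/2}\le2 .$$

By Minkowski's inequality,

$$\|F_\Omega\|_{L^2(\gamma_{w,s})}\le e\sqrt2+1\le5. \tag{13}$$

**Step 3: Frequency bands.** The function $F$ is the sum of $F_{\Omega_0}$ and at most $\ell$ bands $F_{2\Omega}-F_\Omega$, where $\Omega=2^j\Omega_0<\ell M$. Lemma 1 with $\Gamma=\gamma$, $k=m$ and $T=6\ell\Omega_0$ gives $|F_{\Omega_0}(0)|\le Cm\ell^{5/2}$. It remains to show that each band $G$ satisfies $|G(0)|\le Cm\ell^2$.

Put $\rho=\Omega/\ell<M$. The band $G$ is a sum on the same lines, and its frequencies have length between $\rho$ and $12\ell^2\rho$.

The sine of the angle between two lines is a metric. Join two lines when it is at most $\ell/\rho$. Let $A$ be a connected component with $k$ lines, and let $G_A$ be its part of $G$. Choose a unit vector $w$ along one of its lines, and put

$$s=\min\{1,k\ell/\rho\}\ge1/M .$$

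Every line of $A$ is within distance $s$ of the line through $w$.

For a vector $\zeta=\zeta_\parallel w+\zeta_\perp$, the variance of $\zeta\cdot y$ under $\gamma_{w,s}$ is $s^2\zeta_\parallel^2+\|\zeta_\perp\|^2$. For a frequency $\xi$ of $G_A$, this variance is at most $2s^2\|\xi\|^2\le(17k\ell^3)^2$.

Now let $\xi'$ be a frequency of $G-G_A$. Its distance from the line through $\xi$ is at least $\rho\cdot\ell/\rho=\ell$. The same is true of $\zeta=\xi'-\xi$, and so

$$\ell\le s|\zeta_\parallel|+\|\zeta_\perp\| .$$

Thus $\zeta\cdot y$ has variance at least $\ell^2/2$, and $|\mathbb E\,e^{\mathrm i\zeta\cdot y}|\le e^{-\ell^2/4}$. The inner product of $G_A$ and $G-G_A$ in $L^2(\gamma_{w,s})$ therefore has absolute value at most $M^2e^{-\ell^2/4}\le1$. In that space, (13) gives

$$\|G_A\|^2\le\|G\|^2+2\le102 .$$

Lemma 1 with $T=17k\ell^3$ now gives $|G_A(0)|\le Ck\ell^2$. The sizes $k$ of the components add up to at most $m$, which completes the proof. ∎

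**Completing the proof of Theorem 3.** Fix $x$ with $\|x-x^{nom}\|\le\epsilon$, and put

$$F(y)=\big(f(x+\sigma y)-f(x^{nom})\big)/\tau .$$

By the hypothesis and (12), $\gamma(|F|>1)\le H^{-36}$.

We can write $F(y)=F(0)+\sum_i\phi_i(w_i\cdot y)$, where the $w_i$ are unit vectors, $\phi_i(0)=0$, and the Lipschitz constants $L_i$ of the $\phi_i$ add up to at most $H$. Since $\mathbb E|F-F(0)|\le H$, some $y$ satisfies both $|F(y)|\le1$ and $|F(y)-F(0)|\le2H$. So $|F(0)|\le1+2H$.

Extend $\phi_i$ from $[-H,H]$ by reflection to a function of period $4H$. Parseval's identity for its derivative shows that its Fourier coefficients satisfy

$$\sum_jj^2|\hat\phi_i(j)|^2\le(2HL_i/\pi)^2 .$$

By Cauchy–Schwarz and $|\hat\phi_i(0)|\le HL_i$,

$$\sum_j|\hat\phi_i(j)|\le3HL_i,\qquad\sum_{|j|>J}|\hat\phi_i(j)|\le HL_i/\sqrt J .$$

Truncate each series at $J=\lceil H^4\rceil$, and put $M=H^5$. We obtain a sum $\tilde F$ on $m$ lines with frequencies of length at most $M$. It satisfies $|\tilde F(y)-F(y)|\le1$ whenever all $|w_i\cdot y|\le H$. Hence

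$$\gamma(|\tilde F|>2)\le H^{-36}+2me^{-H^2/2}\le M^{-7}.$$

Lemma 2 applied to $\tilde F/2$ gives $|F(0)|\le|\tilde F(0)|+1\le Cm\log^3H$. Since $x$ was arbitrary, the theorem follows. ∎

### 5.4 Proof of Theorem 4

For a graph on $d$ vertices with independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge d^{1-\eta/2}$ from $\alpha\le d^{\eta/2}$ (Håstad, 1999; Zuckerman, 2007). We give a randomized reduction from this problem, and may assume that $d$ is large.

**Construction.** Put $k=\lceil8/\eta\rceil$ and $Q=d^k$. For each of the $Q$ tuples $u=(u_1,\dots,u_k)$ of vertices, define

$$e_u(x)=\sum_{j=1}^k\Big(\rho_{u,j,u_j}\,(x_{u_j}-1)+\sum_{v\sim u_j}\rho_{u,j,v}\,x_v\Big),$$

where the coefficients $\rho$ are independent and uniform on $\{1,\dots,Q\}$.

Let $f(x)=\sum_uB(e_u(x))$, where $0\le B\le1$, $B(0)\ge1/2$, and $B(t)\le1/Q$ for $|t|\ge1$. For ReLU and tanh respectively, take

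$$B(t)=[t+1]_+-2[t]_++[t-1]_+,\qquad B(t)=\tfrac12\tanh\big(Q(t+\tfrac12)\big)-\tfrac12\tanh\big(Q(t-\tfrac12)\big).$$

The second function is also a difference of two sigmoids. In all cases $2Q\le m\le3Q$, $d\le m^\eta$, and the parameters are bounded by a polynomial in $m$.

**Lower bound.** Let $x$ be the indicator of a maximum independent set. Then $e_u(x)=0$ for every tuple drawn from that set. So $f(x)\ge\alpha^k/2$, and $\|x\|\le\sqrt d$.

**Upper bound.** For a fixed $x$, the set

$$I(x)=\{v:\ x_v>\tfrac12,\ \ x_{v'}<\tfrac12\text{ for all }v'\sim v\}$$

is independent. If $u\notin I(x)^k$, then some coefficient of $e_u$ multiplies a number of absolute value at least $1/2$. Conditioning on the other coefficients gives $\Pr[|e_u(x)|\le2]\le9/Q$. These events are independent over $u$. The probability that at least $d^3$ of them occur is at most $9^{d^3}/(d^3)!\le e^{-d^3}$.

Take the grid of spacing $1/(kdQ)$ in $[-4^d,4^d]^d$. It contains the origin and has $e^{O(d^2)}$ points. So with probability $1-o(1)$, fewer than $d^3$ of the events occur at every grid point. Moving a point of the cube to the nearest grid point changes each $e_u$ by at most $1$. Since $I(0)$ is empty, we conclude that

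$$f(0)\le d^3+1,\qquad f\le\alpha^k+d^3+1\ \text{ on the cube}.$$

**Conclusion.** We have $d^3\le Q^{3\eta/8}$. So with probability $1-o(1)$, the network $x\mapsto f(d\cdot x)$ satisfies (a) when $\alpha\ge d^{1-\eta/2}$, and satisfies (b) when $\alpha\le d^{\eta/2}$. An algorithm that distinguishes (a) from (b) would therefore place NP in BPP. ∎
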